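# THE STOPPING BOUNDARIES IN A VALUE ITERATION FOR CONTROLLED DIFFUSION PROCESSES

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the optimal stopping boundary of a nondegenerate $d$-dimensional diffusion driven by a fixed Borel Markov control, under a Stroock–Varadhan smallness condition on the diffusion matrix. Where waiting is strictly costly and the normalized coefficients oscillate by a small relative amount $\varepsilon$, the boundary has parabolic Minkowski dimension at most $d+1+2\varepsilon^2$. For $d\ge2$ the order $\varepsilon^2$ is attained in a single problem with smooth rewards, by boundaries made from Julia sets.

We then follow the boundary through Yoshida's value iteration, assuming that waiting is strictly costly outside the first continuation region. If only the drift is controlled, every boundary after the first has dimension at most $d+1$. If the diffusion matrix is also controlled, this remains true away from ties between actions, for stationary problems and controls with a connected first continuation region.

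## 0. Introduction

Yoshida [25] proposed an iteration for control problems with stopping. It starts from an arbitrary Borel Markov control $u^1$, finds the optimal stopping reward $V^n$ under $u^n$, and obtains $u^{n+1}$ by maximizing the generator applied to $V^n$. This is a policy iteration, and later work on such schemes, for instance [13, 19], concerns their convergence. But each step also produces a stopping rule, described by the boundary of $\{V^n>f\}$, where $f$ is the terminal reward. We ask how rough a Markov control can make this boundary, and whether the iteration passes the roughness on.

The boundary is the free boundary of an obstacle problem with measurable coefficients. For regular elliptic data Caffarelli [6] proved that it has finite $(d-1)$-dimensional measure. For regular parabolic data there are fine results on its singular set, such as those of Martínez and Ros-Oton [17]. Blank [4] and Blank and Teka [5] treated continuous right-hand sides and VMO coefficients. For merely bounded data, the estimates of the whole boundary that we know come from porosity [12, 22], which gives some dimension smaller than that of the ambient space.

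The quadratic law found below resembles those for quasicircles [2, 23] and for sets which are nearly flat at all scales [18]. A stopping boundary may have singular points and need not be flat, and our proof uses no flatness.

Section 1 fixes the setting, including the smallness condition used throughout, and Section 2 gives growth estimates. Section 3 proves the bound $d+1+2\varepsilon^2$ for small oscillation $\varepsilon$, at points where waiting is strictly costly. In the stationary case this is the bound $d-1+2\varepsilon^2$ in $R^d$. Section 4 shows that $\varepsilon^2$ is the right order for $d\ge2$. Section 5 shows that, at such points, a strictly improving step separates the new boundary from the old one. It then deduces the results on the iteration, under the hypotheses given in the abstract.

## 1. Controlled Processes and Stopping Boundaries

Let $E=R\times R^d$, with points $z=(t,x)$. Negative times are admitted only to avoid an initial boundary. The action space $G$ is a compact metric space. The coefficients $\sigma$ and $b$ are bounded and continuous on $G\times E$, and $a=\sigma\sigma^*$ satisfies $\lambda I\le a\le\Lambda I$ with $\lambda>0$. We fix a discount rate $\alpha>0$, a bounded continuous running reward $C$, and a terminal reward $f$ such that $f,f_t,\nabla f,D^2f$ are bounded and continuous. Put

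$$A^\gamma=\partial_t+\tfrac12\operatorname{tr}(aD^2)+b\cdot\nabla,\qquad B^\gamma=A^\gamma-\alpha,\qquad g(\gamma,z)=B^\gamma f(z)+C(z).$$

Thus $g$ is the rate of gain from waiting. A control is a Borel map $u:E\to G$, and a superscript $u$ means that $\gamma=u(z)$ is substituted.

Let $\delta(z,z')=\max(|t-t'|^{1/2},|x-x'|)$, and let $K_r(z)$ be the open $\delta$-ball. Put

$$Q_r(z)=[t,t+r^2]\times\{x':|x'-x|\le r\}.$$

The *faces* of $Q_r(z)$ are its parts where $t'=t+r^2$ or $|x'-x|=r$. We write $\mathcal W=W^{1,2}_{p,\mathrm{loc}}(E)$ with $p=d+3$. Functions in $\mathcal W$ are continuous together with their spatial gradients. The letter $N$ denotes constants which may change from line to line.

ASSUMPTION (A). There is $r_0>0$ such that $\|a(\gamma,t,x)-a(\gamma',t,x')\|\le\varepsilon_0$ for all $\gamma,\gamma',t$ and $|x-x'|\le r_0$. Here $\varepsilon_0=\varepsilon_0(d,\lambda,\Lambda)>0$ is small enough for the perturbation theory of [24, Chapter 7] and the $L_p$ theory of [15] to apply.

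This assumption is in force throughout. It plays the part of conditions (iii) and (iv) of [25]. It is automatic if $\sigma$ is uniformly continuous and independent of the action.

We use the following known facts, valid for every control $u$.

(a) The martingale problem for $A^u$ is well posed and defines a strong Markov process $Z_s=(s,X_s)$, with expectations $\mathbb E_z$. The process spends no time in Lebesgue null sets, and Itô's formula holds for functions in $\mathcal W$. For $\beta>0$ and bounded Borel $h$, the resolvent $R_\beta h$ is bounded, lies in $\mathcal W$, and satisfies $(\beta-A^u)R_\beta h=h$. See [14, Chapter 2], [15] and [24].

(b) If $v\in\mathcal W$ and $|A^uv|\le k$, then the local $\mathcal W$-norms of $v$ are bounded in terms of $k$ and $\sup|v|$. Moreover, for $r\le1$,
$$|\nabla v(z)|\le N\big(r^{-1}\sup\nolimits_{K_{2r}(z)}|v|+kr\big).$$
See [15].

(c) If in addition $v\ge0$, then for $0<\eta<1$ and $r\le 1$ we have $v(z')\le N_\eta(v(z)+kr^2)$ whenever $\eta r^2\le t'-t\le2r^2$ and $|x'-x|\le2r$. This is the Harnack inequality of [16].

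(d) Let $U$ be open, $z\in U$, $v\in\mathcal W$, and $B^uv\le0$ a.e. on $U\cap Q_r(z)$. If $v\ge0$ on $\partial U\cap Q_r(z)$ and at the points of $U$ on the faces of $Q_r(z)$, then $v(z)\ge0$. This follows from (a).

The optimal stopping reward under $u$ is

$$V^u(z)=\sup_{\tau\ge t}\mathbb E_z\Big[e^{-\alpha(\tau-t)}f(Z_\tau)+\int_t^\tau e^{-\alpha(s-t)}C(Z_s)\,ds\Big].$$

DEFINITION. Put $w^u=V^u-f$. The set $D^u=\{w^u>0\}$ is the *continuation region* of $u$, and $\Gamma^u=\partial D^u$ is its *stopping boundary*.

For a compact set $\Sigma\subset E$, $\dim\Sigma$ denotes the upper Minkowski dimension for the metric $\delta$. A set $[0,1]\times\Sigma_0$, with $\Sigma_0$ a compact smooth hypersurface, has dimension $d+1$.

Data and controls are *stationary* if they do not depend on $t$. In that case we also regard $D^u$ and $\Gamma^u$ as subsets of $R^d$, where dimensions are Euclidean and smaller by $2$.

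## 2. Growth of the Stopping Reward

The lemmas of this section are of a standard kind; compare [3, 7, 8]. We prove them in the form we need, writing $w=w^u$ and $D=D^u$.

LEMMA 1. *The function $w$ is bounded, nonnegative and in $\mathcal W$, and*

$$B^uw+g^u\le0\ \text{ a.e. on }E,\qquad B^uw+g^u=0\ \text{ a.e. on }\{w>0\}.\tag{1}$$

*No other function has these properties.*

PROOF. Itô's formula gives
$$w(z)=\sup_\tau\mathbb E_z\int_t^\tau e^{-\alpha(s-t)}g^u(Z_s)\,ds.$$
If $v$ has the listed properties, then $v(z)$ dominates each of these expectations, with equality when $\tau$ is the first zero of $v(Z)$. Hence $v=w$.

For $i\ge1$ the contraction principle gives a bounded solution of $v_i=R_{\alpha+i}(g^u+iv_i^+)$. It satisfies $v_i\ge-\|g\|_\infty/i$ and $-B^uv_i=g^u+iv_i^-$. Itô's formula with an arbitrary stopping time gives $v_i\ge w-\|g\|_\infty/i$. With the first time at which $v_i(Z)\le0$, it gives $v_i\le w$.

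So $v_i\to w$ uniformly and, by (b), weakly in $\mathcal W$. On each compact subset of $D$ we have $v_i>0$ for large $i$. Passing to the limit gives (1). ∎

The derivatives $w_t,\nabla w,D^2w$ vanish a.e. on $\{w=0\}$. Hence $B^uw=-g^u1_D$ a.e., and $|A^uw|\le k$ for a constant $k$.

REMARK. Assumption (I) of [25] asks that every $V^u$ be of class $C^{1,2}$. We do not impose it, for in our setting it would make the control irrelevant. Take a dense sequence $\gamma_i\in G$, and a control $u$ which equals each $\gamma_i$ on a set of positive measure in every open set. If $V^u\in C^{1,2}$, then by continuity $w^u$ satisfies (1) for every action. By Lemma 1 all controls then have the same reward.

LEMMA 2. *There is a constant $M$ such that, for all $z,z'\in E$,*

$$w(z')\le M\big(w(z)+\delta(z,z')^2\big),\qquad|\nabla w(z)|^2\le Mw(z).$$

PROOF. Fix $z$ and put $H(r)=\max_{Q_r(z)}w$. Let $0<r\le1$ with $r^2\ge w(z)$. Start the process at $z'\in Q_r(z)$, and stop it at time $t'+\eta r^2$, or earlier if $|X_s-x|$ reaches $2r$. By Doob's inequality the second event has probability at most $N\eta$, with $N$ independent of $\eta$. Hence (c) and Itô's formula give
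$$w(z')\le N_\eta r^2+N\eta H(2r)+kr^2.$$
Fix $\eta$ with $N\eta\le1/8$. Then
$$H(r)/r^2\le N+\tfrac12H(2r)/(2r)^2.$$
We iterate until the radius exceeds $1$ and use the boundedness of $w$. This gives $H(r)\le Nr^2$ whenever $r^2\ge w(z)$, which proves the first inequality for $t'\ge t$.

For $0<t-t'\le1$, the case just proved gives
$$w(z')\le\mathbb E_{z'}w(t,X_t)+k(t-t')\le N\big(w(z)+\mathbb E_{z'}|X_t-x|^2+t-t'\big),$$
and the right side is at most $N(w(z)+\delta(z,z')^2)$. For $t-t'>1$, boundedness suffices.

If $w(z)>0$, the gradient bound follows from (b) with $r=\min(1,w(z)^{1/2})$. If $w(z)=0$, then $\nabla w(z)=0$. ∎

We shall compare $w$ with $\varphi_z(z')=|x'-x|^2+t'-t$. This function is nonnegative on $Q_r(z)$ and at least $r^2$ on the faces. With $N_0=1+d\Lambda+2\|b\|_\infty+\alpha$, for $r\le 1$ and every action,

$$B^\gamma\varphi_z\le N_0,\qquad B^\gamma(r^2-\varphi_z)\ge-N_0\qquad\text{on }Q_r(z).\tag{2}$$

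LEMMA 3. *Suppose that $g^u\le-\kappa<0$ a.e. on an open set $O$. Put $c=\kappa/N_0$ and $c'=\min(1,(c/M)^{1/2})$.*

(i) *If $z\in\overline D$, $r\le1$ and $Q_r(z)\subset O$, then $\max_{Q_r(z)}w\ge cr^2$.*

(ii) *If $w(z)\ge cr^2$, then $K_{c'r}(z)\subset D$.*

PROOF. Let $z\in D$. If $w<cr^2$ on $Q_r(z)$, then (d) applies to $c\varphi_z-w$ with $U=D$. It gives $w(z)\le0$, which is false. Continuity extends (i) to $\overline D$. Part (ii) follows from Lemma 2. ∎

## 3. The Dimension of a Stopping Boundary

DEFINITION. A control $u$ has *oscillation at most* $\varepsilon\in(0,1)$ at $z_0\in\Gamma^u$ if there are a number $s>0$ and a positive definite matrix $S$ such that, a.e. near $z_0$, we have $g^u<0$ and

$$(1-\varepsilon)s\le\frac1{|g^u|}\le(1+\varepsilon)s,\qquad(1-\varepsilon)S\le\frac{a^u}{2|g^u|}\le(1+\varepsilon)S.\tag{3}$$

It has *oscillation zero* at $z_0$ if this holds for every $\varepsilon$.

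The oscillation is zero if $a^u$ and $g^u$ have essential limits at $z_0$ and the limit of $g^u$ is negative. A controlled drift contributes to the oscillation through the term $b\cdot\nabla f$ of $g$.

We shall integrate an identity for the square root of $w$. The use of such vector fields goes back to arguments like that of Gidas and Spruck [10]. For a positive function $\rho$ put

$$Y=\rho D^2\rho,\quad m=\operatorname{tr}Y,\quad\ell=\rho\rho_t,\quad q=|\nabla\rho|^2,\quad y=m+\ell,\quad e=y+q-1.$$

Then $(\partial_t+\Delta)(\rho^2/2)=1+e$. We write $|Y|$ for the Hilbert–Schmidt norm, and $P=(|Y|^2+\ell^2)^{1/2}$.

LEMMA 4. *Let $\rho\in\mathcal W$ be positive and let $\theta>0$. Put*

$$F_0=\tfrac32\rho^{1+\theta}(1+q),\qquad F=\rho^\theta\Big(Y\nabla\rho-(m+3\ell)\nabla\rho+\tfrac{1+\theta}2(3-q)\nabla\rho\Big).$$

*Then $\partial_tF_0+\operatorname{div}F=\rho^{\theta-1}\Phi$ in the sense of distributions, where*

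$$\Phi=|Y|^2+\tfrac12m^2+\tfrac32\ell^2-\tfrac32ye+\tfrac32\theta y(y-e)+\tfrac12\theta(1+\theta)q(3-q).\tag{4}$$

PROOF. First let $\rho$ be smooth, and put $\nu=(Y\nabla\rho,\nabla\rho)$. Direct differentiation, in which the third derivatives and the mixed derivatives $\nabla\rho_t$ cancel, gives

$$\begin{aligned}
\rho^{1-\theta}\operatorname{div}\big[\rho^\theta(Y\nabla\rho-m\nabla\rho)\big]&=|Y|^2-m^2+(1+\theta)(\nu-mq),\\
\rho^{1-\theta}\big(\partial_tF_0-3\operatorname{div}[\rho^\theta\ell\nabla\rho]\big)&=-3\ell m+\tfrac32(1+\theta)\ell(1-q),\\
\rho^{1-\theta}\operatorname{div}\big[\rho^\theta(3-q)\nabla\rho\big]&=\theta q(3-q)+(3-q)m-2\nu.
\end{aligned}$$

Add the first two lines to $(1+\theta)/2$ times the third. The terms in $\nu$ cancel, leaving
$$|Y|^2-m^2-3\ell m+(1+\theta)\big[\tfrac32y(1-q)+\tfrac12\theta q(3-q)\big].$$
Substituting $1-q=y-e$ gives (4).

The general case follows by mollification. Indeed, $\rho$ and $\nabla\rho$ converge locally uniformly, $D^2\rho$ and $\rho_t$ converge in $L_{2,\mathrm{loc}}$, and all the expressions are at most quadratic in the latter. ∎

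LEMMA 5. *There is $\varepsilon_1=\varepsilon_1(d)\in(0,1/2)$ with the following property. If $0<\varepsilon\le\varepsilon_1$, $\theta=2\varepsilon^2$ and*

$$|e|\le\varepsilon\big(|\ell|+\sqrt d\,|Y|+q\big)+\varepsilon^2,\tag{5}$$

*then $\Phi\ge\varepsilon^2/4$.*

PROOF. Here $N$ depends only on $d$. We have $|y|\le|\ell|+\sqrt d\,|Y|\le NP$ and $q=1+e-y$. Hence (5) yields $|e|\le\varepsilon+N\varepsilon(\varepsilon+P)$. Writing $\Theta=\varepsilon+P+P^2$, we obtain

$$e^2\le\varepsilon^2+N\varepsilon^2\Theta,\qquad|y(y-e)|\le N\Theta,$$
$$\tfrac12q(3-q)=1+\tfrac12(e-y)-\tfrac12(e-y)^2\ge1-N\Theta.$$

The sum $|Y|^2+\frac12m^2+\frac32\ell^2$ is at least $P^2$. By the Cauchy–Schwarz inequality it is also at least $\frac38y^2$. It is therefore at least $\frac1{10}P^2+\frac{27}{80}y^2$. Since $\frac{27}{80}y^2-\frac32ye\ge-\frac53e^2$, formula (4) gives

$$\Phi\ge\tfrac1{10}P^2+\big(2-\tfrac53\big)\varepsilon^2-N\varepsilon^2(\varepsilon+P+P^2).$$

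Now $N\varepsilon^2P\le P^2/20+5N^2\varepsilon^4$. For small $\varepsilon$ we also have $N\varepsilon^2\le1/20$ and $N\varepsilon^3+5N^2\varepsilon^4\le\varepsilon^2/12$. The assertion follows. ∎

THEOREM 1. *Let Assumption (A) hold, and let $u$ have oscillation at most $\varepsilon\le\varepsilon_1(d)$ at $z_0\in\Gamma^u$. Then $z_0$ has a neighbourhood $O$ such that*

$$\int_{O\cap D^u}(V^u-f)^{\varepsilon^2-1/2}\,dz<\infty,\tag{6}$$

*and such that, for $0<r\le1$, the set $\Gamma^u\cap O$ can be covered by $Nr^{-(d+1+2\varepsilon^2)}$ balls $K_r$.*

PROOF. Divide the equation in (1) by $|g^u|$, and change variables by $t=s\tilde t$, $x=S^{1/2}\tilde x$. In the new variables, a.e. on $D$ near $z_0$,

$$h\,w_t+\operatorname{tr}(\hat aD^2w)=1+R,\qquad|h-1|\le\varepsilon,\quad\|\hat a-I\|\le\varepsilon,\quad|R|\le N(w+|\nabla w|).$$

Both $w$ and $\nabla w$ are continuous and vanish at $z_0$. So this holds with $|R|\le\varepsilon^2$ on some neighbourhood $O'$.

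For $0<\eta<1$ put $\rho=(2w+2\eta)^{1/2}$, and let $\theta=2\varepsilon^2$. Then
$$w_t=\ell,\qquad D^2w=Y+\nabla\rho\otimes\nabla\rho,\qquad e=w_t+\Delta w-1.$$
The trace norm of $D^2w$ is at most $\sqrt d\,|Y|+q$. So (5) holds a.e. on $D\cap O'$, and $\Phi\ge\varepsilon^2/4$ there. Outside $D$ the quantities $Y,\ell,q$ vanish a.e., so $\Phi=0$ there.

By Lemma 2, $q=|\nabla w|^2/(2w+2\eta)$ is bounded independently of $\eta$. Consequently
$$|F_0|+|F|\le N(1+|w_t|+|D^2w|),$$
with $N$ independent of $\eta$. For $0\le\zeta\in C_c^\infty(O')$, Lemma 4 gives

$$\frac{\varepsilon^2}4\int_D\zeta\,(2w+2\eta)^{\varepsilon^2-1/2}\,dz\le-\int(F_0\zeta_t+F\cdot\nabla\zeta)\,dz\le N.$$

Letting $\eta\downarrow0$ proves (6).

Return to the original variables. By (3), $g^u\le-\kappa<0$ a.e. near $z_0$. Let $O$ be a sufficiently small neighbourhood of $z_0$, let $r$ be small, and choose a maximal set of points $z_i\in\Gamma^u\cap O$ at mutual distances at least $4r$.

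By Lemma 3, the disjoint balls $K_{2r}(z_i)$ each contain a ball of radius $c'r$ which lies in $D$. On that ball $w\le4Mr^2$ by Lemma 2. Each $z_i$ therefore contributes at least a constant times $r^{d+2}r^{2\varepsilon^2-1}$ to the integral (6), taken over a slightly larger neighbourhood. So there are at most $Nr^{-(d+1+2\varepsilon^2)}$ points $z_i$. The balls $K_{4r}(z_i)$ cover $\Gamma^u\cap O$. ∎

A compactness argument gives the following.

COROLLARY 1. *Let $\Sigma\subset\Gamma^u$ be compact. If $u$ has oscillation at most $\varepsilon\le\varepsilon_1$ at each point of $\Sigma$, then $\dim\Sigma\le d+1+2\varepsilon^2$. If it has oscillation zero at each point, then $\dim\Sigma\le d+1$. For stationary data and controls the corresponding bounds in $R^d$ are $d-1+2\varepsilon^2$ and $d-1$.*

## 4. Fractal Stopping Boundaries

In this section $d\ge2$, $G=[-1/4,1/4]$, and the process is

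$$dX_s=u(X_s)\,(1,0,\dots,0)\,ds+\sqrt2\,dW_s.\tag{7}$$

Thus $B^\gamma=\Delta+\gamma\partial_1-\alpha$ on stationary functions, and Assumption (A) holds. We construct the reward first and then read off the control.

Identify $R^2$ with the complex plane. For $|\mu|<1/4$ let $J_\mu$ be the Julia set of $\zeta\mapsto\zeta^2+\mu$. Ruelle [21] proved that its Hausdorff dimension satisfies

$$\dim_HJ_\mu=1+\frac{|\mu|^2}{4\log2}+o(|\mu|^2)\qquad(\mu\to0).\tag{8}$$

The disc $|\zeta|\le1/2$ is mapped into itself. Hence the basin of infinity lies in $\{|\zeta|>1/2\}$, and it is the conformal image of $\{|\xi|>1\}$ under the inverse Böttcher map $\phi_\mu$. This map is holomorphic in $(\mu,\xi)$, and $\phi_0$ is the identity; see [9].

Put $\psi_\mu(\xi)=1/\phi_\mu(1/\xi)$. It maps the unit disc conformally onto a domain $\Omega_\mu\subset\{|\zeta|<2\}$, whose boundary is $\{1/\zeta:\zeta\in J_\mu\}$. The conformal radius $R$ of $\Omega_\mu$ is given by
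$$R(\psi_\mu(\xi))=(1-|\xi|^2)|\psi_\mu'(\xi)|.$$
Let $v_\mu=R^2/8$ on $\Omega_\mu$, and $v_\mu=0$ elsewhere. In particular $v_0(\xi)=(1-|\xi|^2)^2/8$ on the disc.

LEMMA 6. *The function $v_\mu$ has a Lipschitz gradient on $R^2$. Uniformly for $|\xi|<1$, we have $\psi_\mu(\xi)=\xi+O(|\mu|)$, and the values of $v_\mu,\nabla v_\mu,\Delta v_\mu$ at $\psi_\mu(\xi)$ differ by $O(|\mu|)$ from those of $v_0,\nabla v_0,\Delta v_0$ at $\xi$.*

PROOF. Write $\psi=\psi_\mu$. We have $|\psi(\xi)-\xi|\le3$. Koebe's estimate [20, Chapter 1] gives $(1-|\xi|^2)|\psi''/\psi'|\le6$. Both $\psi(\xi)-\xi$ and $\psi''/\psi'$ vanish at $\mu=0$, so the Schwarz lemma in $\mu$ yields

$$|\psi(\xi)-\xi|\le12|\mu|,\qquad(1-|\xi|^2)|\psi''/\psi'|\le24|\mu|.$$

By Cauchy's estimate, also $(1-|\xi|^2)|\psi'-1|\le N|\mu|$.

Put $\chi=(1-|\xi|^2)\psi''/\psi'-2\bar\xi$. Differentiation gives $|\nabla R|=|\chi|$, and Liouville's equation reads $R\Delta R=|\nabla R|^2-4$. At the point $\psi(\xi)$, writing gradients as complex numbers, we find

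$$v_\mu=\tfrac18(1-|\xi|^2)^2|\psi'|^2,\qquad\nabla v_\mu=\tfrac14(1-|\xi|^2)\psi'\bar\chi,\qquad\Delta v_\mu=\tfrac12|\chi|^2-1.$$

These formulas prove the assertions about $O(|\mu|)$.

Furthermore $|\partial_\zeta^2v_\mu|=\frac18|\partial_\xi((1-|\xi|^2)\chi)|$, which is bounded by Cauchy's estimate for $\psi''/\psi'$. So $D^2v_\mu$ is bounded in $\Omega_\mu$. By Koebe's theorem $R\le4\operatorname{dist}(\cdot,\partial\Omega_\mu)$. Thus $v_\mu$ vanishes quadratically at $\partial\Omega_\mu$, and $\nabla v_\mu$ tends to zero there. Hence $\nabla v_\mu$ is Lipschitz on the plane. ∎

THEOREM 2. *For every $d\ge2$ and $\alpha>0$ there are stationary rewards $f$ and $C$, bounded with all their derivatives, and constants $c_0,\varepsilon_2>0$, such that the following holds for the process (7).*

(i) *The zero control has a smooth compact stopping boundary in $R^d$.*

(ii) *For every $0<\varepsilon\le\varepsilon_2$ there is a stationary control $u$, with $|u|\le\varepsilon$ and with oscillation at most $\varepsilon$ at every point of $\Gamma^u$, such that $\Gamma^u\subset R^d$ is compact and*
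$$\dim_H\Gamma^u\ge d-1+c_0\varepsilon^2.$$

*Moreover, for these controls $D^u$ is connected and $g<0$ on $G\times(R^d\setminus D^u)$.*

PROOF. For $d=2$ put $j(x)=x$. For $d\ge3$ write $x=(x',x_d)$ and put $j(x)=(|x'|-3)+ix_d$. Define
$$w_\mu=v_\mu\circ j,\qquad D_\mu=j^{-1}(\Omega_\mu).$$
The set $D_\mu$ is bounded and connected, and $|x_1|<5$ on it. For $d\ge3$ we have $|x'|>1$ on $D_\mu$, and
$$\Delta w_\mu=(\Delta v_\mu)\circ j+(d-2)|x'|^{-1}(\partial_1v_\mu)\circ j.$$
The function $w_\mu$ has a Lipschitz gradient. Since $|\nabla v_0|<1/5$, we have $|\nabla w_\mu|\le1/4$ for small $\mu$.

The restriction of $\Delta w_0-\alpha w_0$ to $D_0$ is smooth up to $\partial D_0$, where it equals $1$. Extend it to a smooth function $h$ on $R^d$ which is constant near infinity and satisfies $h\ge1/2$ outside a compact set $\Sigma_0\subset D_0$. By Rouché's theorem, $\Sigma_0\subset D_\mu$ for small $\mu$.

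Given $x\in D_\mu$, take $\tilde x\in D_0$ with $\psi_\mu(j(\tilde x))=j(x)$ and, if $d\geq 3$, with $\tilde x'/|\tilde x'|=x'/|x'|$. Then $|x-\tilde x|\le12|\mu|$. By Lemma 6, $(\Delta w_\mu-\alpha w_\mu)(x)=h(\tilde x)+O(|\mu|)$. As $h$ is Lipschitz,

$$|\Delta w_\mu-\alpha w_\mu-h|\le N|\mu|\qquad\text{on }D_\mu.\tag{9}$$

Choose $f_1\in C_c^\infty(R)$ with $f_1(s)=s$ for $|s|\le6$ and $|f_1'|\le1$. Put $f(x)=f_1(x_1)$ and $C=\alpha f-\Delta f-h$. These rewards do not depend on $\mu$, and
$$g(\gamma,x)=\gamma f_1'(x_1)-h(x).$$
In particular $g\le-1/4$ outside $\Sigma_0$. Define

$$u_\mu=\frac{h-\Delta w_\mu+\alpha w_\mu}{1+\partial_1w_\mu}\ \text{ on }D_\mu,\qquad u_\mu=0\ \text{ elsewhere}.$$

By (9), $|u_\mu|\le N_1|\mu|$ for a constant $N_1>0$. So $u_\mu$ is a control for small $\mu$, and $u_0=0$.

The expression $B^{u_\mu}w_\mu+g^{u_\mu}$ vanishes on $D_\mu$ and equals $-h<0$ a.e. outside. By Lemma 1, $w^{u_\mu}=w_\mu$ and $D^{u_\mu}=D_\mu$. The case $\mu=0$ proves (i).

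Now take $\mu=\varepsilon/(3N_1)$. Near $\partial D_\mu$ we have $|g^{u_\mu}|=h-u_\mu$, where $h$ is continuous, $h\ge1/2$ on $\partial D_\mu$, and $|u_\mu|\le\varepsilon/3$. Since $a$ is constant, the oscillation is at most $\varepsilon$.

Finally, $\partial D_\mu$ is a bi-Lipschitz image of $J_\mu$ if $d=2$, and of the product of $J_\mu$ with a $(d-2)$-sphere if $d\ge3$. Its Hausdorff dimension is at least $\dim_HJ_\mu+d-2$, and (8) proves (ii). ∎

Thus, for $d\ge2$ and small $\varepsilon$, the supremum of the dimensions allowed by oscillation $\varepsilon$ exceeds that of a smooth boundary by an amount of exact order $\varepsilon^2$. We do not determine the best constant.

## 5. Stopping Boundaries in the Value Iteration

We call $u'$ an *improvement* of $u$ if
$$B^{u'}V^u=\max_{\gamma\in G}B^\gamma V^u\qquad\text{a.e.}$$
An improvement exists by measurable selection. In the stationary case it can be chosen stationary.

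The iteration of [25], with derivatives understood almost everywhere, starts from any control $u^1$. Write $V^n,w^n,D^n,\Gamma^n$ for the objects attached to $u^n$. If $\max_\gamma B^\gamma V^n+C\le0$ a.e., the iteration stops, and $V^n$ is optimal by Itô's formula. Otherwise $u^{n+1}$ is an improvement of $u^n$.

When $\sigma$ depends on the action, $u^{n+1}$ depends on $D^2V^n$, which need not have limits at $\Gamma^n$. The next theorem shows that the new boundary avoids this difficulty. It is a substitute for Hopf's lemma, with no assumption on the shape of $\Gamma^u$. The comparison with $\varphi_z$ is Caffarelli's device [7], and a related principle for Lipschitz domains is in [1].

THEOREM 3. *Let Assumption (A) hold, and let $u'$ be an improvement of $u$. Then $V^{u'}\ge V^u$. Suppose that $z_0\in\Gamma^u$, that $g(\gamma,z_0)<0$ for all $\gamma\in G$, and that $V^{u'}>V^u$ at all points of $D^u$ near $z_0$. Then $z_0\in D^{u'}$.*

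PROOF. Write $w=w^u$, $w'=w^{u'}$, $D=D^u$ and $L=B^{u'}$. Almost everywhere on $D$,

$$Lw+g^{u'}=B^{u'}V^u+C\ge B^uV^u+C=0.\tag{10}$$

Run the process controlled by $u'$ until it leaves $D$. Itô's formula gives $w\le w'$, and hence $D\subset D^{u'}$. So $v=w'-w$ is nonnegative, and $Lv\le0$ a.e. on $D$.

Write $K_r=K_r(z_0)$. From now on $r$ is so small that $g\le-\kappa<0$ on $G\times K_{3r}$ and $v>0$ on $D\cap K_{3r}$, with $\kappa$ independent of $r$. By (10), $Lw\ge\kappa$ a.e. on $D\cap K_{3r}$. With $c,c'$ as in Lemma 3, put
$$T_r=\{z\in\overline{K_{2r}}:w(z)\ge cr^2\}.$$

We first prove the following comparison. Let $y\in\mathcal W$ satisfy $y\ge0$ on $\overline D\cap K_{3r}$ and $Ly\le0$ a.e. on $D\cap K_{3r}$. Then, for $\vartheta>0$,

$$y\ge\vartheta r^2\ \text{ on }T_r\quad\Longrightarrow\quad y\ge\frac{\vartheta}{4M}\,w\ \text{ on }D\cap K_r.\tag{11}$$

Fix $z\in D\cap K_r$, so that $Q_r(z)\subset K_{2r}$, and put
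$$\Psi=y-\frac\vartheta{4M}(w-c\varphi_z).$$
By (2), $L\Psi\le0$ a.e. on $D\cap Q_r(z)$. Clearly $\Psi\ge0$ on $\partial D\cap Q_r(z)$.

At a point of $D$ on a face there are two cases. If $w<cr^2$, then $w<c\varphi_z$ and $\Psi\ge0$. Otherwise the point lies in $T_r$, and $w\le4Mr^2$ by Lemma 2, so again $\Psi\ge0$. By (d), $\Psi(z)\ge0$, which is (11).

Now put
$$\omega(r)=\inf_{D\cap K_r}v/w.$$
The set $T_r$ is a compact subset of $D\cap K_{3r}$, so $v$ has a positive minimum on it. Applying (11) to $v$ shows that $\omega(r)>0$ for small $r$.

Next take $y=v-\omega(3r)w$. It is nonnegative on $\overline D\cap K_{3r}$, and $Ly\le-\kappa\omega(3r)$ a.e. on $D\cap K_{3r}$. Let $z\in T_r$ and $r_1=c'r/2$. By Lemma 3(ii), $Q_{r_1}(z)\subset D\cap K_{3r}$. By (2), the function
$$y-c\,\omega(3r)(r_1^2-\varphi_z)$$
satisfies the hypotheses of (d) on $Q_{r_1}(z)$. Hence $y(z)\ge c\,\omega(3r)r_1^2$. Now (11) gives

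$$\omega(r)\ge\Big(1+\frac{c\,c'^2}{16M}\Big)\omega(3r).$$

Since $\omega$ is nonincreasing, $\omega(r)\to\infty$ as $r\to0$.

Suppose that $w'(z_0)=0$. Lemma 2, applied to $w'$, gives $v\le w'\le Nr^2$ on $K_{2r}$. Lemma 3(i) gives a point of $K_{2r}$ at which $w\ge cr^2$. Hence $\omega(2r)\le N/c$ for all small $r$, a contradiction. ∎

Let $\mathcal T$ be the set of *ties*: the points $z$ at which $g(\cdot,z)$ has two maximizers with different matrices $a(\cdot,z)$. It depends only on the data.

THEOREM 4. *Let Assumption (A) hold, and suppose that $g<0$ on $G\times(E\setminus D^1)$. Let $n\ge1$ be a step at which the iteration does not stop.*

(i) *If $\sigma$ does not depend on the action, every compact subset of $\Gamma^{n+1}$ has dimension at most $d+1$.*

(ii) *For general $\sigma$, suppose that $V^{n+1}>V^n$ on $D^n$. Then $\overline{D^n}\subset D^{n+1}$, and every compact subset of $\Gamma^{n+1}\setminus\mathcal T$ has dimension at most $d+1$.*

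(iii) *The hypothesis of (ii) is satisfied if the data and the controls are stationary and $D^1$ is connected. In $R^d$ the bound is then $d-1$.*

PROOF. By Theorem 3, $D^1\subset D^n\subset D^{n+1}$. So $g<0$ for all actions on $\Gamma^n\cup\Gamma^{n+1}$.

(i) Let $z_0\in\Gamma^{n+1}$. Then $w^n(z_0)=0$, so $\nabla w^n(z)\to0$ as $z\to z_0$. For a.e. $z$, the action $u^{n+1}(z)$ maximizes $g(\gamma,z)+b(\gamma,z)\cdot\nabla w^n(z)$. Therefore $g^{u^{n+1}}$ has the essential limit $\max_\gamma g(\gamma,z_0)<0$ at $z_0$. As $a$ is continuous, $u^{n+1}$ has oscillation zero at $z_0$. Corollary 1 applies.

(ii) Theorem 3 applies at every point of $\Gamma^n$ and gives $\overline{D^n}\subset D^{n+1}$.

Let $z_0\in\Gamma^{n+1}\setminus\mathcal T$. Then $z_0\notin\overline{D^n}$, so $V^n=f$ near $z_0$. Hence $u^{n+1}(z)$ maximizes $g(\cdot,z)$ for a.e. $z$ near $z_0$. As $z\to z_0$ outside a null set, every cluster point of $u^{n+1}(z)$ maximizes $g(\cdot,z_0)$. All these maximizers have the same negative value of $g$ and the same matrix $a$. So the oscillation at $z_0$ is zero, and Corollary 1 applies.

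(iii) We work in $R^d$. If a component of $D^n$ did not meet $D^1$, then $g^{u^n}<0$ on it. Itô's formula up to the exit time would give $w^n\le0$ there, which is impossible. So every component meets, and hence contains, the connected set $D^1$. Thus $D^n$ is connected.

Put $R_n=\max_\gamma B^\gamma V^n+C$. Almost everywhere, $R_n\ge0$ on $D^n$, and $R_n=\max_\gamma g<0$ outside $D^n$. Since the iteration does not stop, $R_n>0$ on a subset of $D^n$ of positive measure.

The function $v=V^{n+1}-V^n$ is nonnegative, belongs to $W^2_{p,\mathrm{loc}}(R^d)$, and satisfies $B^{u^{n+1}}v=-R_n$ a.e. on $D^n$. In particular it does not vanish identically there. The strong maximum principle [11, Theorem 9.6] gives $v>0$ on $D^n$. ∎

The first boundary is a true exception.

COROLLARY 2. *In the problem of Theorem 2, start the iteration from a control given by part (ii) of that theorem, with $\varepsilon<1/4$, and choose stationary improvements. Then $\Gamma^1\subset R^d$ has Hausdorff dimension greater than $d-1$. The iteration does not stop at the first step. Every later boundary that it produces is disjoint from all the earlier ones, and its compact subsets have dimension at most $d-1$.*

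PROOF. On $D^1$ we have
$$B^{1/4}V^1+C=(\tfrac14-u^1)(1+\partial_1w^1)>0,$$
so the iteration does not stop at the first step. The hypotheses of Theorem 4(iii) hold by Theorem 2, and $\mathcal T$ is empty. ∎
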